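# The best sup-norm exponent of oblique regression trees under the minimal mass assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the covariates have bounded support in $\mathbb R^d$, $d\ge2$, and that balls of radius $t\le 1$ centered on the support have mass at least $\kappa t^d$. With sub-Gaussian noise, nearest neighbors then estimate a Lipschitz function in sup-norm with the minimax exponent $1/(d+2)$. We show that trees which average the responses in their leaves cannot match this guarantee, even with arbitrary hyperplane splits chosen in full knowledge of the data and the distribution. Their best exponent is $1/5$ for $d=2$ and $1/(2d+2)$ for $d\ge3$, and a tree that peels off thin caps attains it. Each larger exponent is ruled out, for all trees at once, by a single distribution whose covariates are uniform on a disconnected compact set. For $d\ge3$, requiring shape-regular leaves lowers the best exponent to $1/(d^2+2)$. So does requiring subpolynomial depth, for every $d\ge2$.

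## 1 Introduction

A local averaging rule estimates $g(x)=\mathbb E[Y\mid X=x]$ by the mean response over a set containing $x$. For nearest neighbors this set is a ball, and for a regression tree [BFOS84] it is a leaf of a recursive partition. When $g$ is Lipschitz, the benchmark in sup-norm is the minimax rate $(\log n/n)^{1/(d+2)}$ [Sto82].

Bettinger, Portier and Saumard [BPS25, BPS26a] derive this rate from two properties of the localizing sets. *Shape regularity* compares their diameter with their volume, and the *minimal mass assumption* compares their volume with their probability. For nearest neighbors, the second property concerns only balls. It is then a standard condition on the design [GKM16, Jia19], implied by the strong density assumption of [AT07]. For trees it concerns the leaves, and [BPS25, Theorem 15] works on the unit cube. On a general support, a well-shaped leaf may contain only a sliver of the distribution. We ask whether a sufficiently good splitting rule can always avoid this.

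Most negative results on trees concern particular algorithms, such as CART [CKT22] or trees with random split directions [BPS25, BPS26a, BPS26b]. Tan, Agarwal and Yu [TAY21] obtain algorithm-independent bounds for axis-parallel trees with leaf averages. These show that additive structure cannot be exploited, and they are of the order of the Lipschitz minimax rate. For oblique trees, rates are known for the quadratic risk [Kpo09, CCK22, ORe24]. We know of no published result that separates the class of all oblique trees from the Lipschitz minimax rate.

We determine the best exponent $\alpha$ for which a sup-norm error of order $n^{-\alpha}$ can be guaranteed when the minimal mass assumption holds for balls. The first row below is known.

| Class of local averaging rules | Best exponent |
|---|---|
| Nearest neighbors | $1/(d+2)$ |
| All oblique trees, $d=2$ | $1/5$ |
| All oblique trees, $d\ge3$ | $1/(2d+2)$ |
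| Shape-regular oblique trees, $d\ge3$ | $1/(d^2+2)$ |
| Oblique trees of depth $n^{o(1)}$, $d\ge2$ | $1/(d^2+2)$ |

Thus no splitting rule extends the tree guarantee of [BPS25] to all the designs covered by its nearest neighbor guarantee. On some of these designs, imposing shape regularity makes the best tree polynomially worse.

The upper bound removes caps of depth $h$ and width $\sqrt h$, as in the cap coverings of convex geometry [BL88], and moves the cuts slightly by means of the Lovász local lemma. Removing slivers by perturbation is a familiar idea in mesh generation [E+00]. The main difficulty in the lower bound is that an oblique tree need not make any long cut. We show that it must still contain a nearly flat plate made of leaves. The argument follows the points where the cuts first touch a ball of fixed radius, in the spirit of the sliding paraboloids of [Sav07]. We then build a support from which every such plate cuts many slivers. A different obstruction to recursive cutting, for separating convex sets, appears in [PT00].

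Section 2 sets up the problem, and Section 3 gives the upper bounds. Section 4 gives the lower bound for all trees, and Section 5 treats shape-regular and shallow trees. Proofs are in Section 6 and auxiliary results in Section 7.

## 2 Mathematical background

### 2.1 Regression set-up

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\lambda$ for Lebesgue measure, and $B(x,t)$, $B^\circ(x,t)$ for closed and open balls. We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $S$ be the support of $X$, let $\varepsilon=Y-g(X)$, and let $\|\cdot\|_\infty$ be the supremum norm on $S$. We use three assumptions.

**(E)** For all $t\in\mathbb R$, $\mathbb E[e^{t\varepsilon}\mid X]\le e^{\sigma^2t^2/2}$.

**(L)** The function $g$ is $L$-Lipschitz on $S$.

**(X)** We have $S\subset B(0,1)$, and there is $\kappa>0$ such that $\mathbb P(X\in B(x,t))\ge\kappa t^d$ for all $x\in S$ and $0<t\le1$.

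Assumption (X) is the minimal mass assumption as it is used for nearest neighbors in [BPS25, Corollary 14]. For a set $A$, put
$$N(A)=\#\{i:X_i\in A\},\qquad \Sigma(A)=\sum_{i:X_i\in A}\varepsilon_i .$$

### 2.2 Trees as local regression maps

**Definition 1.** A *tree* $T$ is a finite binary tree of cells with root $\mathbb R^d$, in which each internal cell $A$ has children $A\cap H$ and $A\setminus H$ for some closed half-space $H$. The estimator $\hat g_T(x)$ is the mean response in the leaf containing $x$, with $0/0=0$.

Our lower bounds do not depend on the constant assigned to an empty leaf.

**Definition 2** ([BPS25]). A bounded set $A$ is *$\gamma$-shape-regular* ($\gamma$-SR) if $\operatorname{diam}(A)^d\le\gamma\lambda(A)$. A tree is $\gamma$-SR if every leaf that meets $S$ is bounded and $\gamma$-SR.

The results involve the number
$$a=3/2\quad\text{if } d=2,\qquad a=2\quad\text{if } d\ge3 .$$
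Positive constants $c,C$ may change from line to line. They depend only on $d$, except in the lower bounds, where they may also depend on $\sigma$ and on the parameter $\tau$ of Section 4.2.

## 3 Upper bounds

### 3.1 Trees without slivers

Under (X), a leaf has enough mass as soon as it contains a large enough ball centered on the support. The following deterministic result provides such balls.

**Proposition 3.** *Let $b\in\{a,d\}$, let $E\subset B(0,2)$ be compact, and let $0<\rho\le c$. There is a tree in which every leaf $A$ meeting $E$ satisfies $\operatorname{diam}(A\cap E)\le C\rho$ and contains a ball of radius $c\rho^b$ centered in $E$.*

*For $b=d$, the tree has depth at most $C\log(1/\rho)$, and its leaves meeting $B(0,2)$ are boxes with sides in $[\rho/2,3\rho/2]$.*

For $b=d$ the tree is a perturbed grid. Each cut can move by about $\rho$, but it must suit about $\rho^{1-d}$ leaves at once. For $b=a$ and $d\ge3$, the tree peels off caps of width $\rho$ and depth $\rho^2$. Each cut can then move by only about $\rho^2$, but it affects a bounded number of leaves.

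### 3.2 A uniform error bound

**Theorem 4.** *Assume (E), (L) and (X), and let $b\in\{a,d\}$. There is a tree $T$, built from the covariates and independent randomness, such that for $n\ge n_0(d,\kappa)$, with probability at least $1-2n^{-2}$,*
$$\|\hat g_T-g\|_\infty\le C\Big(L+\frac{\sigma}{\sqrt\kappa}\Big)\Big(\frac{\log n}{n}\Big)^{1/(db+2)} .$$
*For $b=d$, the tree is $C$-SR and has depth at most $C\log n$.*

The construction does not use $S$, $\kappa$, $L$ or $\sigma$. The same proof gives the bound with $b=1$ for the Voronoi partition of a maximal $\rho$-separated subset of the covariates, as in the OptiNet rule studied in [BPS26b]. Partitions into convex cells can therefore be minimax under (X). The loss established below comes from recursive splitting.

## 4 A lower bound for all trees

### 4.1 Every fine tree contains a plate

Given a point $p$ and a unit vector $u$, write $x=p+y+zu$ with $y\perp u$ and $z\in\mathbb R$.

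**Proposition 5.** *There are $c_0\in(0,1/16)$ and $C_0$, depending only on $d$, with the following property. Let $0<\eta\le c_0$, and let $T$ be a tree in which no leaf contains a ball $B^\circ(o,1/4)$ with $|o|\le1/4$. Then there exist a union of leaves $U$, a point $p\in B(0,1/2)$, a unit vector $u$, a number $h\in[\eta,1]$ and a concave function $f$ on $\{|y|\le c_0\sqrt h\}$ such that, for all $x\in B(p,c_0\sqrt h)$,*
$$f(y)<z\le\eta\ \Longrightarrow\ x\in U\ \Longrightarrow\ f(y)\le z\le h. \tag{1}$$
*Moreover, $-4|y|^2\le f(y)\le0$, and either $f=0$ or $h\le C_0\eta$.*

The tree chooses the position, orientation and thickness of this plate. A hard support must deal with all these choices.

### 4.2 A support from which every plate cuts slivers

Fix $\tau\in(0,1/20)$. Let $\mathcal C\subset[-1,1]$ be the Cantor set obtained by repeatedly keeping the two end subintervals of relative length $\vartheta=2^{-1/(1-\tau)}$. Place $\mathcal C$ on a coordinate axis. At the midpoint of each removed gap $I$, add a closed ball of radius $|I|/(4\sqrt d)$, called a bead. A *necklace* of radius $\rho$ and center $\xi$ is the image of this compact set under $x\mapsto\xi+\rho x$. It lies in $B(\xi,\rho)$.

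**Definition 6.** A point $e$ of a necklace $Z$ is a *$(u,h)$-tip* if every $x\in Z$ with $\langle u,x-e\rangle\le h$ satisfies
$$|x-e|\le3\sqrt d\,\langle u,e-x\rangle .$$

In words, the necklace is confined to a cone below $e$ and is absent from a slab of height $h$ above $e$.

**Lemma 7.** *Let $Z$ be a necklace of radius $\rho$ along the $k$-th axis.*

1. *For $x\in Z$ and $t\le\rho$, we have $\lambda(Z\cap B(x,t))\ge ct^d$.*
2. *Let $u$ be a unit vector with $u_k\ge d^{-1/2}$. The right end of $Z$ and the left ends of its gaps of length at least $5\sqrt d\,h$ are $(u,h)$-tips. There are at least $c\max(1,\rho/h)^{1-\tau}$ such points. The mirror statement holds if $u_k\le-d^{-1/2}$.*

Scattering necklaces at random puts tips near every large enough piece of hyperplane.

**Proposition 8.** *For every small enough $\rho$, there is a family of necklaces of radius $\rho$, with centers in $B(0,1)$ at mutual distances at least $20\rho$, and a list $\mathcal L$ of at most $\rho^{-C}$ sets, with the following properties. Each set in $\mathcal L$ consists of $M=\lceil\rho^{-\tau/4}\rceil$ points on distinct necklaces. If $p\in B(0,1/2)$, $|u|=1$, $\rho^d\le\eta\le\rho\le r\le1/4$, $h\ge\eta$ and*
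$$\mu:=\rho^{-d}r^{d-1}\eta\,\max(1,\rho/h)^{1-\tau}\ge\rho^{-\tau/2}, \tag{2}$$
*then some set in $\mathcal L$ consists of $(u,h)$-tips $e$ with $|e-p|\le r$ and $\eta/3\le\langle u,e-p\rangle\le2\eta/3$.*

We now define the distribution $P_\tau$. Inside $B^\circ(0,1)$, choose disjoint balls of radii $2\ell_j$, where $\ell_j=j^{-2}$ and $j\ge j_0$. We call them windows. Identify the $j$-th window with $B(0,2)$ by translation and scaling, and place in it the family of Proposition 8 for $\rho=2^{-j}$.

The *hole* of a necklace is the concentric open ball of twice its radius. Let $S$ be $B(0,1)$ with all holes removed and all necklaces put back. This set is compact. Let $g$ vanish outside the holes and equal, on each necklace, the radius $\ell_j2^{-j}$ of that necklace. Under $P_\tau$, $X$ is uniform on $S$, and $\varepsilon$ is independent of $X$ with law $\mathcal N(0,\sigma^2)$, $\sigma>0$.

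**Lemma 9.** *The distribution $P_\tau$ satisfies (E), (L) with $L=1$, and (X).*

### 4.3 The lower bound

**Theorem 10.** *Let $\alpha>1/(da+2)$, and let $\tau$ be small enough in terms of $\alpha$ and $d$. Under $P_\tau$, almost surely, for all large $n$, every tree $T$ satisfies*
$$\|\hat g_T-g\|_\infty\ge n^{-\alpha}.$$

The distribution does not depend on $n$. The bound holds for all trees simultaneously, so the splits may use the responses, $S$ and $g$. Under the same distribution, nearest neighbors attain the minimax rate by [BPS25, Corollary 14].

Some restriction on the leaf values is needed for such a result, since a fine grid could otherwise copy the nearest neighbor estimator.

## 5 Shape-regular and shallow trees

Peeling produces a deep tree with thin leaves. Both features are needed to improve on the perturbed grid.

**Theorem 11.** *Let $\alpha>1/(d^2+2)$, let $\tau$ be small enough in terms of $\alpha$ and $d$, and put $\beta=\tau/(d^3+2d)$. Under $P_\tau$, almost surely, for all large $n$, we have $\|\hat g_T-g\|_\infty\ge n^{-\alpha}$ for every tree $T$ that satisfies one of the following conditions:*

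1. *$T$ has depth at most $n^\beta$;*
2. *$d\ge3$ and $T$ is $n^\beta$-SR;*
3. *$d=2$ and every leaf meeting $B(0,1)$ is bounded and $n^\beta$-SR.*

Since $a<d$, for small $\tau$ the peeling tree outperforms all these trees under $P_\tau$ by a power of $n$.

Define the *best exponent* of a class of trees as the supremum of those $\alpha$ for which, under every distribution satisfying (E), (L) and (X), some data-dependent trees in the class have sup-norm error $O_{\mathbb P}(n^{-\alpha})$. Theorems 4, 10 and 11 give the following.

**Corollary 12.** *The best exponent of all trees is $1/5$ for $d=2$ and $1/(2d+2)$ for $d\ge3$. It is $1/(d^2+2)$ for trees of depth $n^{o(1)}$ and, when $d\ge3$, for $n^{o(1)}$-SR trees.*

These are worst-case exponents over all $\kappa>0$, since the constant $\kappa$ of $P_\tau$ depends on $\tau$. We do not determine the exponent for a prescribed $\kappa$, or the optimal subpolynomial factors.

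## 6 Proofs

### Proof of Proposition 3

All variables $\omega$ below are independent and uniform on $[0,1]$.

*The case $b=d$.* Consider the hyperplanes $x_k=(l+\omega_{k,l}/2)\rho$, for $k\le d$ and integers $|l|\le3/\rho$. Binary search in each coordinate realizes their grid as a tree of the stated depth. Each bounded box has $2d$ faces, and each hyperplane bounds at most $C\rho^{1-d}$ boxes. Lemma 15 gives balls of radius $c\rho^d$.

*The case $b=a$.* Put $h=\rho$ if $d=2$, and $h=\rho^2$ if $d\ge3$. Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $\phi(x)=z+|y|^2$, so that $|\phi|\le6$ on $E$. For integers $|i|\le7/h$ and $v\in\sqrt h\,\mathbb Z^{d-1}$ with $|v|\le3$, let
$$H_{i,v}=\{x:\ \phi(x)-|y-v|^2\ge-(i+\omega_{i,v})h\}.$$
The quadratic terms cancel, so this is a half-space. Its normal $(2v,1)$ has norm at most $7$, so its offset is uniform on an interval of length at least $h/7$.

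Cut off these half-spaces one at a time, by increasing $i$ and in a fixed order for equal $i$. Let $K_{i,v}$ be the cap removed by $H_{i,v}$. Every $y$ with $|y|\le2$ has a lattice point $v'$ with $|y-v'|^2\le dh/4$. Hence the caps cover $E$, and those of the first level do not meet it. A point of $E\cap K_{i,v}$ belongs to $H_{i,v}$ but not to $H_{i-1,v'}$. It therefore lies in the deterministic set
$$E_{i,v}=\{x\in E:\ |\phi(x)+ih|\le dh,\ |y-v|^2\le2dh\}.$$

Suppose that $i'\le i$ and that, for some value of its offset, $H_{i',v'}$ contains a point $x$ within distance $h$ of $E_{i,v}$. Then
$$|y-v'|^2\le\phi(x)+(i'+1)h\le(C+i'-i)h .$$
So $i-i'\le C$ and $|v-v'|\le C\sqrt h$. On the $h$-neighborhood of $E_{i,v}$, the cap $K_{i,v}$ is thus described by a fixed list of at most $C$ half-spaces. Each half-space occurs in at most $C$ of these lists.

Next, split each cap by its own grid $y_k=(l+\omega_{i,v,k,l}/2)\rho$, for $k\le d-1$ and $|l|\le3/\rho$. On the intersection of a leaf with $E$, both $y$ and $\phi$ vary by at most $C\rho$. This proves the diameter bound.

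At most $C(\sqrt h/\rho)^{d-1}$ cells of this grid can meet $E_{i,v}$. Apply Lemma 15 to the local descriptions of the corresponding leaves, with the sets $E_{i,v}$. It gives balls of radius
$$c\,h\,(\rho/\sqrt h)^{d-1}=c\rho^a .$$
This radius is at most $h$, so the balls lie in the leaves themselves. ∎

### Proof of Theorem 4

Let $\rho=(\log n/n)^{1/(db+2)}$, and let $\eta=c\rho^b$ be the radius in Proposition 3. Then $n\eta^d\ge c\rho^{-2}\log n$. Apply the proposition to $E=\bigcup_iB(X_i,\eta/2)$, redrawing the offsets until its conclusion holds.

By Theorem 13, with probability at least $1-n^{-2}$, every ball $B(x,\eta/2)$ with $x\in S$ contains at least $c\kappa n\eta^d\ge1$ covariates. On this event $S\subset E$. Each leaf $A$ meeting $S$ then contains some $B(X_i,\eta/2)$, so $N(A)\ge c\kappa\rho^{-2}\log n$. Its bias is at most $CL\rho$.

Condition on the covariates and the tree. There are at most $n$ nonempty leaves. By (E), with probability at least $1-n^{-2}$, all of them satisfy $|\Sigma(A)|\le\sigma\sqrt{2N(A)\log(2n^3)}$. The stochastic error is therefore at most $C\sigma\rho/\sqrt\kappa$. ∎

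### Proof of Proposition 5

Put $R=1/4$. We follow a branch $\mathbb R^d=A_0\supset A_1\supset\cdots$ and the compact convex sets
$$O_j=\{o\in B(0,R):\ B^\circ(o,R)\subset A_j\}.$$
If $O_{j-1}\ne\emptyset$, then $A_{j-1}$ is not a leaf, and we let $A_j$ be a child that meets $O_{j-1}$. We stop when $O_j$ is empty.

Write the $j$-th cut as $\langle u_j,x\rangle=t_j$, with the unit normal $u_j$ pointing away from $A_j$. The ball centered at $o$ overshoots this cut by
$$w_j(o)=\langle u_j,o\rangle+R-t_j .$$
Thus $O_j=\{o\in O_{j-1}:w_j(o)\le0\}$. By convexity and the choice of $A_j$,
$$w_j(O_{j-1})\text{ is an interval that meets }(-\infty,R]. \tag{3}$$

Let $G_j=(O_{j-1}\setminus O_j)+Ru_j$. This set lies in $\bar A_{j-1}$, strictly beyond the $j$-th cut. The sets $G_j$ are therefore disjoint. They are translates of the pieces of a partition of $O_0$, so their union $G\subset B(0,2R)$ satisfies
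$$\lambda(G)=\lambda(B(0,R)). \tag{4}$$

*Case 1: $w_j(o)\ge2\eta$ for some $j$ and some $o\in O_{j-1}$.* By (3), we may assume that $w=w_j(o)\in[2\eta,R]$. Take $U=A_{j-1}\setminus A_j$, $u=u_j$, $f=0$ and $p=o+(R-w)u$, so that the cut is $\{z=0\}$. Define $h$ by
$$h/2=\sup\{z\le R/2:\ p+zu\in A_{j-1}\}\ge2\eta .$$

The section of $B(o,R)$ at height $-h/2$ has squared radius
$$(w+h/2)(2R-w-h/2)\ge h/16 .$$
The cone over this section with apex $p+(h/2)u$ lies in $\bar A_{j-1}$. Its interior contains $\{|y|<\sqrt h/16,\ 0\le z\le h/4\}$. This gives the first implication in (1).

For the second, $z\ge0$ is clear, and $z\le h$ is automatic in $B(p,c_0\sqrt h)$ if $h=R$. If $h<R$ and $p+y+zu\in U$, take the midpoint with $p-y\in A_{j-1}$. We get $p+(z/2)u\in A_{j-1}$, and so $z\le h$.

*Case 2: $w_j<2\eta$ on $O_{j-1}$ for every $j$.* Fix $\Lambda=\Lambda(d)$ so that a slab of width $5$ fills less than a fraction $3^{-d}$ of a ball of radius $\Lambda$. We may assume $\Lambda\eta\le R$. By (4) and averaging over centers in $B(0,3R)$, the set $G$ fills at least a fraction $3^{-d}$ of some ball $B'$ of radius $\Lambda\eta$.

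Let $i$ be the first index for which $G_i$ meets $B'$, and pick $x_1\in G_i\cap B'$. All of $G\cap B'$ lies in $\{\langle u_i,\cdot\rangle<t_i+2\eta\}$. By the choice of $\Lambda$, there are $j$ and $x_2\in G_j\cap B'$ with
$$3\eta<\delta:=t_i-\langle u_i,x_2\rangle\le2\Lambda\eta .$$
Necessarily $j>i$. Put
$$U=A_i\setminus A_j,\qquad u=u_j,\qquad w=\langle u,x_2\rangle-t_j\in(0,2\eta),$$
$$p=x_2-wu,\qquad h=(2\Lambda+3)\eta .$$

We first describe $A_j$ near $p$. It lies in $\{z\le0\}$ and contains $B^\circ(x_2-Ru,R)\cap\{z<0\}$. So $f(y)=\sup\{z:p+y+zu\in A_j\}$ is concave and satisfies $-4|y|^2\le f(y)\le0$. In $B(p,c_0\sqrt h)$, points with $z<f(y)$ belong to $A_j$, and points with $z>f(y)$ do not.

It remains to describe $A_i$. The inclusion $B^\circ(x_2-Ru,R)\subset A_{j-1}\subset A_i$ gives $R(1-\langle u_i,u\rangle)\le\delta$, hence $|u-u_i|^2\le16\Lambda\eta$. If $c_0$ is small enough, every $x=p+y+zu\in B(p,c_0\sqrt h)$ satisfies
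$$|u-u_i|\,|x-x_2|\le\eta,\qquad 2|x-x_1|^2\le\eta .$$
By the first inequality, $\langle u_i,x\rangle-t_i$ differs from $z-w-\delta$ by at most $\eta$. If $x\in A_i$, it follows that $z\le w+\delta+\eta\le h$. If $z\le\eta$, it follows that
$$\langle u_i,x-x_1\rangle<\langle u_i,x\rangle-t_i<-\eta\le-2|x-x_1|^2 .$$
Then $x\in B^\circ(x_1-Ru_i,R)\subset A_{i-1}$, and $x$ is on the retained side of the $i$-th cut. So $x\in A_i$, which proves (1). ∎

### Proof of Lemma 7

By scaling, take $\rho=1$ and center $0$.

For the first claim, if $x$ lies in a bead whose gap has length at least $t/2$, that bead supplies the volume. Otherwise $x$ is within $t/2$ of a point of $\mathcal C$. That point lies in a construction interval of length between $\vartheta t/2$ and $t/2$. The central bead of this interval has radius at least $ct$ and lies in $B(x,t)$.

For the second claim, let $e\in\mathcal C$ and $x\in Z$. Let $x'$ be the center of the bead containing $x$, or $x'=x$ if $x\in\mathcal C$. Then $|x-x'|\le|x'-e|/(2\sqrt d)$. Hence $\langle u,x-e\rangle$ has the sign of $x'_k-e_k$, and
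$$|\langle u,x-e\rangle|\ge\frac{|x'-e|}{2\sqrt d}\ge\frac{|x-e|}{3\sqrt d}.$$
For the points $e$ in the statement, $x'_k>e_k$ forces $|x'-e|\ge5\sqrt d\,h/2$, and so $\langle u,x-e\rangle>h$. These points are therefore tips. The count follows because generation $q\ge0$ has $2^q=\vartheta^{-(1-\tau)q}$ gaps, each of length $2(1-2\vartheta)\vartheta^q$. ∎

### Proof of Proposition 8

Tile $\mathbb R^d$ by cubes of side $20\rho$. Independently give each cube a uniform point, a uniform axis and a fair coin. Retain a cube if its coin shows heads, those of its $3^d-1$ neighbors show tails, and its point lies in $B(0,1)$. Each retained cube carries a necklace centered at its point and directed along its axis. The centers are then at least $20\rho$ apart.

Fix parameters satisfying the hypotheses, and an axis $k$ with $|u_k|\ge d^{-1/2}$. The region
$$\Omega=\{x\in B(p,r/2):\ 0.4\eta\le\langle u,x-p\rangle\le0.6\eta\}$$
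has volume at least $cr^{d-1}\eta$. Count the necklaces along axis $k$ that have one of the tips of Lemma 7 in $\Omega$.

Two tips of the same necklace differ in height by more than $h\ge\eta$, so each necklace has at most one in $\Omega$. The centers have constant intensity $c\rho^{-d}$ in $B(0,1)$. The expected count is therefore at least $c\mu$.

Cubes whose indices are congruent modulo $3$ contribute independent indicators. Apply Chernoff's bound to the residue class with the largest mean. By (2), the count is at least $M$ except with probability $\exp(-c\rho^{-\tau/2})$.

The tips of Lemma 7 depend on $(u,h)$ only through a signed axis and a number of generations. This leaves $C\log(1/\rho)$ possibilities. For each of them, take a $\rho^{d+1}$-net of the corresponding admissible values of $(p,u,r,\eta)$. There are at most $\rho^{-C}$ net points in all, so some realization succeeds at every one of them. For each net point, record $M$ of the tips found as a set in $\mathcal L$. Since $\rho^{d+1}=o(\eta)$, the margins in $\Omega$ absorb the passage from the net to arbitrary parameters. ∎

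### Proof of Lemma 9

Assumption (E) is clear. So is (L), because the distance from a necklace to the rest of $S$ is at least its radius. For (X), call the concentric ball of twice the radius the double of a hole. The doubles are disjoint and lie in $B(0,1)$.

Let $x\in S$ lie outside the holes, and let $t\le1$. If $B(x,t/2)$ meets a hole of radius at least $t/8$, then it meets the boundary of that hole. The annulus between the hole and its double then contains a ball of radius $t/16$ inside $S\cap B(x,t)$.

Otherwise, every hole meeting $B(x,t/2)$ has its double inside $B(x,t)$. Each hole has smaller volume than its annulus, so
$$2\lambda(S\cap B(x,t))\ge\lambda(B(0,1)\cap B(x,t/2))\ge ct^d .$$

Finally, let $x$ lie on a necklace of radius $\rho'$. For $t\le6\rho'$, use Lemma 7. For larger $t$, the ball $B(x,t)$ contains a ball of radius $t/2$ centered on the boundary of the hole, to which the previous cases apply. ∎

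### Proof of Theorem 10

Here $b=a$. We keep the letter $b$ because Steps 1, 2, 3 and 5 will be used again with $b=d$.

*Step 1: scales.* Put $\theta=db+2-5(d+1)\tau$, with $\tau$ so small that $1/\theta<\alpha$. Let $j$ be the largest integer with $2^{j\theta}\le n$. Set
$$\rho=2^{-j},\qquad \ell=\ell_j,\qquad \eta=\rho^{\,b-5\tau},\qquad r_0=\rho^{1-2\tau},\qquad m=n\ell^d\eta^d .$$
Then $\ell\rho/2\ge n^{-\alpha}$ for large $n$, and
$$m=\rho^{-2+5\tau+o(1)},\qquad r_0\sqrt m=\rho^{\tau/2+o(1)}. \tag{5}$$
We work in the coordinates that identify the $j$-th window with $B(0,2)$. In these coordinates, $\mathbb E N(A)$ is a constant multiple of $m\,\eta^{-d}\lambda(A\cap S)$. For a point $e$ on a necklace, let $B_e=B(e,3\sqrt d\,\eta)$. This ball lies in the hole of the necklace, since $\eta=o(\rho)$.

*Step 2: an event that does not depend on the tree.* We require the conclusions of Theorem 13 for intersections of a ball with at most two half-spaces. We also require $\max_i|\varepsilon_i|\le C\sqrt{\log n}$. Finally, we require that for every open half-space $H$, every set in $\mathcal L$ contains a point $e$ with
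$$|\Sigma(B_e\cap H)|\ge\sigma\sqrt{N(B_e\cap H)}. \tag{6}$$

Given the covariates, half-spaces have at most $(n+1)^{d+1}$ traces on the sample. For a fixed trace and a fixed set in $\mathcal L$, the $M$ sums in (6) are independent Gaussian variables, because the balls are disjoint. The last requirement thus fails with probability at most $\rho^{-C}(n+1)^{d+1}0.7^M$.

All the requirements hold with probability at least $1-Cn^{-2}$. By the Borel–Cantelli lemma, they hold almost surely for all large $n$. Assume them, and suppose that some tree satisfies $\|\hat g_T-g\|_\infty<\ell\rho/2$.

*Step 3: consequences of a small error.* The function $g$ equals $\ell\rho$ on each necklace $Z$ of the window, and vanishes on the boundary of its hole. No leaf can meet both sets. Leaves are convex, so every leaf meeting $Z$ lies in its hole.

By Proposition 8 with $r=1/8$, $\eta=\rho$ and $h=1$, every ball $B^\circ(o,1/4)$ with $|o|\le1/4$ meets a necklace. No leaf can contain such a ball, so Proposition 5 applies.

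If $U$ is a union of leaves, then $U\cap Z$ is the trace on $S$ of a union of leaves. The residuals $Y_i-\hat g_T(X_i)$ sum to zero in each leaf. Hence
$$|\Sigma(U\cap Z)|=\Big|\sum_{X_i\in U\cap Z}(\hat g_T-g)(X_i)\Big|\le\rho\,N(U\cap Z). \tag{7}$$

*Step 4: the plate meets many tips.* Take $U,p,u,h,f$ from Proposition 5. Since $a\le2$,
$$h\ge\eta\ge\rho^{-\tau}r_0^2\ge\rho^2. \tag{8}$$

If $f=0$, put $r=c_0\sqrt h/2$. For $h\ge\rho^2$, the quantity $h^{(d-1)/2}\max(1,\rho/h)$ is at least $\rho^{1/2}$ when $d=2$, and at least $\rho^{d-2}$ when $d\ge3$. In both cases it is at least $\rho^{d-a}$. Since also $\max(1,\rho/h)\le1/\rho$, the quantity in (2) satisfies
$$\mu\ge c\rho^{\tau-a}\eta=c\rho^{-4\tau}.$$

If $f\ne0$, put $r=r_0$. Now $h\le C_0\eta$, so
$$\mu\ge c(r_0/\rho)^{d-1}(\eta/\rho)^\tau\ge c\rho^{-\tau}.$$
By (8), $f$ is defined for $|y|\le4r_0$. It is concave there, with values in $[-64r_0^2,0]$. On $\{|y|\le2r_0\}$ it is therefore $32r_0$-Lipschitz, and $|f|\le16\rho^\tau\eta$.

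In both cases we have the following three facts.

- The implications (1) hold on every necklace meeting $B(p,r)$, and $3\rho\le r\le1/4$.
- Condition (2) holds with $3\sqrt d\,h$ in place of $h$.
- On $\{|y|\le2r\}$, the function $f$ is $32r_0$-Lipschitz and $-16\rho^\tau\eta\le f\le0$.

*Step 5: one sliver has too much noise.* Proposition 8 gives a set in $\mathcal L$ made of $(u,3\sqrt d\,h)$-tips in $B(p,r)$, with heights $z$ in $[\eta/3,2\eta/3]$. Choose among them a tip $e$ satisfying (6) for $H=\{z>0\}$, and let $Z$ be its necklace.

By (1), points of $U\cap Z$ have $-\eta/3\le z\le h$. The tip property then places them in $B_e$. Conversely, it shows that every point of $B_e\cap S=B_e\cap Z$ has $z\le2\eta/3$. So $U\cap Z$ coincides with $B_e\cap S\cap\{z>f(y)\}$, except possibly on the graph of $f$.

Let $f_0$ be the value of $f$ at the $y$-coordinate of $e$. On $B_e$ we have $|f(y)-f_0|\le Cr_0\eta$. Therefore
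$$\Sigma(U\cap Z)=\Sigma(B_e\cap\{z>0\})+\Sigma(B_e\cap\{f_0<z\le0\})+\mathcal R,$$
where
$$|\mathcal R|\le\max_i|\varepsilon_i|\cdot N(B_e\cap\{|z-f_0|\le Cr_0\eta\}).$$

The first set contains $B(e,\eta/4)$. By Lemma 7 and Theorem 13 it holds at least $cm$ covariates. By (6), the first term has absolute value at least $c\sqrt m$.

The second set has volume at most $C\rho^\tau\eta^d$. By Theorem 13, the second term is at most $C\sqrt{(m\rho^\tau+\log n)\log n}=o(\sqrt m)$ in absolute value.

For the remainder, Theorem 13 and (5) give $|\mathcal R|\le C(mr_0+\log n)\sqrt{\log n}=o(\sqrt m)$.

Thus $|\Sigma(U\cap Z)|\ge c\sqrt m$, while $N(U\cap Z)\le N(B_e)\le Cm$. By (7), $\rho\sqrt m\ge c$. This contradicts (5) for large $n$. None of the constants depends on the tree. ∎

### Proof of Theorem 11

Carry out Steps 1–3 above with $b=d$, and take the branch $(A_j)$ from the proof of Proposition 5.

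Call $(j,o)$ a *contact* if $o\in O_{j-1}$ and $w=w_j(o)\in(0,R]$. Its *foot* is $p=o+(R-w)u_j$. Its *wall* $F$ is the intersection of $\bar A_{j-1}$ with the $j$-th cut. The wall contains the disc of radius $\sqrt{Rw}$ around $p$, and its relative interior lies in $A_{j-1}$. Contacts exist by (3).

*A large wall suffices.* Suppose that the relative interior of some wall contains a disc of radius $2r$ around its foot, where $cn^{-\beta}\le r\le1/4$. By the choice of $\beta$, we have $r\ge c\rho^{\tau/d}$.

A leaf inside $B(p,2r)$ cannot have points strictly on both sides of the cut. Indeed, it would meet the disc, so it would lie in $A_{j-1}$, and hence in one of its children.

Let $u=u_j$, and let $U$ be the union of the leaves contained in $\{z\ge0\}$. By Step 3, (1) holds with $f=0$ and $h=1$ on every necklace meeting $B(p,r)$. Moreover, $\mu\ge\rho^{-5\tau}r^{d-1}\ge c\rho^{-4\tau}$. The three facts of Step 4 hold, and Step 5 gives a contradiction. It remains to find such a wall.

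*Condition 1.* The ball $O_0$ is covered by at most $n^\beta$ slabs $\{0<w_j\le\max_{O_{j-1}}w_j\}$. Comparing volumes, one of them has width at least $cn^{-\beta}$. By (3), there is a contact with $w\ge cn^{-\beta}$, and its wall is large enough.

*Conditions 2 and 3.* Fix a contact. Let $q$ be a point of the rim of $F$, meaning its relative boundary, with $|q-p|\le R/2$. Let $\nu$ be an outer unit normal to $A_{j-1}$ at $q$, and let $\psi$ be its angle with $u_j$. Since $B^\circ(o,R)\subset A_{j-1}$,
$$R\le\langle\nu,q-o\rangle\le|q-p|\sin\psi+(R-w)\cos\psi .$$
This forces $\cos\psi>0$ and $\tan(\psi/2)\le|q-p|/R$. Thus $A_{j-1}\setminus A_j$ lies in a wedge of angle at most $8|q-p|$ whose edge passes through $q$.

The convex set $A_{j-1}\setminus A_j$ has nonempty interior and has $q$ in its closure. So it contains a leaf $A$ with nonempty interior and $q\in\bar A$. The wedge gives
$$\lambda(A)\le C|q-p|\operatorname{diam}(A)^d .$$
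Hence there is $r_1=cn^{-\beta}\le R/2$ such that $A$ is not $n^\beta$-SR whenever $|q-p|\le r_1$. Under condition 3, the rim therefore avoids $B(p,r_1)$, and we are done.

Under condition 2, such a leaf cannot meet $S$, so $q$ is not an interior point of $S$. Every rim point in $B(p,r_1)$ thus lies in the closure of a hole.

Suppose that every contact has a rim point within $r_1/2$ of its foot. The closed holes are disjoint and have diameter $4\rho=o(r_1)$. The connected component of this rim point therefore stays in one closed hole. Now $F$ is convex of dimension $d-1\ge2$. Its rim can have a bounded component only if $F$ is bounded, and the rim is then connected. So all of $F$ lies in that closed hole.

It follows that $\sqrt{Rw}\le2\rho$, so $w\le16\rho^2\le\rho$ for every contact. By (3), no point of $O_{j-1}$ has $w_j>R$ either. Every point of $G$ is thus within $3\rho$ of the center of a necklace. These centers are at least $20\rho$ apart, so
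$$\lambda(G)\le(3/10)^d\,\lambda(B(0,1/2+13\rho))<\lambda(B(0,1/4)).$$
This contradicts (4). Some contact therefore has no rim point within $r_1/2$ of its foot, and its wall is large enough. ∎

## 7 Auxiliary results

The first part of the next statement follows from the relative Vapnik–Chervonenkis inequalities [BBL05, Theorem 5.1]. The second follows from [BPS25, Theorem 2], which is a sub-Gaussian union bound over the traces of $\mathcal A$ on the sample.

**Theorem 13.** *Let $\mathcal A$ be a class of sets of finite VC dimension, and let $n\ge2$. There is $C$, depending only on this dimension, such that with probability at least $1-n^{-2}$, for all $A\in\mathcal A$,*
$$\tfrac12\,\mathbb E N(A)-C\log n\le N(A)\le2\,\mathbb E N(A)+C\log n .$$
*Under (E), with probability at least $1-n^{-2}$, we also have $|\Sigma(A)|\le C\sigma\sqrt{N(A)\log n}$ for all $A\in\mathcal A$.*

**Theorem 14** (Lovász local lemma, [AS16, Corollary 5.1.2]). *Consider finitely many events, each of probability at most $\pi_0$ and each mutually independent of all the others except at most $D$. If $\mathrm e\,\pi_0(D+1)\le1$, then with positive probability none of them occurs.*

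**Lemma 15.** *Consider half-spaces with fixed unit normals and independent offsets, each uniform on an interval of length at least $w$. Let $(E_\iota)$ be finitely many fixed compact sets. For each $\iota$, let $P_\iota$ be the intersection of a fixed selection of at most $q$ distinct half-spaces of the family, each possibly replaced by its complement. Suppose that each half-space is used at most $\Delta$ times. Then, with positive probability, every $P_\iota$ that meets $E_\iota$ contains a ball of radius $w/(3q^2\Delta)$ centered in $E_\iota$.*

*Proof.* Put $\eta=w/(3q^2\Delta)$. Move the faces of $P_\iota$ inward by $\eta$, one at a time. If the conclusion fails for $\iota$, the intersection with $E_\iota$ becomes empty at one of these steps. Given all other offsets, this confines the offset of the face being moved to an interval of length $\eta$. The failure probability is thus at most $q\eta/w$. Each failure event shares an offset with at most $q\Delta-1$ others, so Theorem 14 applies. ∎
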